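\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ga}{\mathsf{a}}
\newcommand{\gb}{\mathsf{b}}
\newcommand{\gc}{\mathsf{c}}
\newcommand{\gd}{\mathsf{d}}

\begin{document}

\title{Off-diagonal entries of the Wigner $K$-matrix with absorption:\\ a short proof by duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Belga Fedeli and Fyodorov for the limiting
characteristic functions of the real part and of the imaginary part of an off-diagonal entry
of the Wigner reaction matrix. The setting is a GOE Hamiltonian with independent Gaussian
channel vectors and uniform absorption on the scale of the level spacing. A duality for squared
determinants reduces the ensemble average to an elementary integral over a four-dimensional
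sphere. The argument extends to every fixed energy inside the spectrum, and to the GUE with
independent Gaussian channels.
\end{abstract}

\section{Introduction}

In the random matrix description of chaotic wave scattering \cite{VWZ}, reviewed in
\cite{FS26}, a closed cavity is modelled by an $N\times N$ Gaussian matrix $H$, and each open
channel by a coupling vector $\bm w_a$. The scattering matrix is the Cayley transform of the
Wigner reaction matrix. At energy $\lambda$, and with uniform losses of strength $\alpha>0$,
the entries of the latter are
\begin{equation}\label{K}
K_{ab}=\bm w_a^{\dagger}\Big(\lambda+\frac{i\alpha}{N}-H\Big)^{-1}\bm w_b .
\end{equation}
The factor $1/N$ makes the absorption comparable with the level spacing, so $K_{ab}$ remains
random as $N\to\infty$.

The statistics of the diagonal entries have long been known, see \cite{SSF} and references
therein. For $a\ne b$ and broken time-reversal invariance, the law of $|K_{ab}|^2$ was found by
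Rozhkov, Fyodorov and Weaver \cite{RFW}. The time-reversal invariant case is harder, because it
leads to half-integer powers of characteristic polynomials. Fyodorov and Nock \cite{FN} treated
it at zero absorption. Belga Fedeli and Fyodorov \cite{BF} then obtained the characteristic
functions of $\Im K_{ab}$ and $\Re K_{ab}$ for every $\alpha>0$.

The derivation in \cite{BF} first reduces the problem to the average of a squared determinant
against a Gaussian weight that singles out two rows of $H$. Most of the work goes into this
average. The two rows are integrated out through a Schur complement, which produces a long
polynomial in traces of resolvents. The traces are converted into derivatives, up to fourth
order, of a correlation function of characteristic polynomials, whose asymptotics are taken
from \cite{Kos}. The normalization is recovered from the moments of GOE determinants \cite{DL}.

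The aim of this paper is to remove that calculation. We keep the initial reduction of
\cite{FN,BF}, and rederive it in probabilistic form in Sections \ref{s:red} and \ref{s:dens}.
We then regard the weighted ensemble as a Gaussian matrix with a variance profile. For such a
matrix, the mean squared determinant is the mean of a product of $N$ quadratic forms, evaluated
on correlated Gaussian vectors in $\R^6$. This duality is due to Br\'ezin and Hikami \cite{BH}
for a constant profile and to Shcherbina \cite{Sh1,Sh2} for band profiles, and we include its
short proof. Our observation is that, for the profile arising here, all but two of the $N$
vectors coincide. The common vector concentrates on a sphere, and the other two are removed by
one application of Wick's formula. No resolvent traces appear, and all constants come out
explicitly. The outside ingredients are the Wishart Jacobian, Stirling's formula and Laplace's
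method in two variables.

\section{Discussion of the main results}

Throughout, $a\neq b$ and $\alpha>0$ is fixed. Angular brackets denote the average over $H$, and
an overbar the average over the channel vectors, which are independent of each other and of
$H$. For $\lambda\in(-2,2)$ we put $\eta=\sqrt{1-\lambda^2/4}$, which is $\pi$ times the
semicircle density. Both propositions below are due to \cite{BF} and are numbered as there.
The main one is Proposition 2.

\subsection{Systems with broken time-reversal invariance}

Let $H$ be Hermitian with density proportional to $\exp(-\frac N2\Tr H^2)$, and let the
components of $\bm w_a,\bm w_b$ be independent standard complex Gaussians divided by $\sqrt N$.

\medskip\noindent
\textbf{Proposition 1}: \textit{Let
$\hat{\mathcal D}_x=\sinh x\,(1+\partial_x^2)-2\cosh x\,\partial_x$. For fixed
$\lambda\in(-2,2)$, the joint density of $(\Re K_{ab},\Im K_{ab})$ converges pointwise as
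$N\to\infty$ to}
\begin{equation}\label{gue}
\frac{\alpha^2}{\pi}\,\hat{\mathcal D}_x\,
\frac{\exp\big(-\sqrt{x^2+4\alpha^2|K_{ab}|^2}\,\big)}{\sqrt{x^2+4\alpha^2|K_{ab}|^2}}
\;\Bigg|_{x=2\alpha\eta}.
\end{equation}

\subsection{Systems with preserved time-reversal invariance}

Let $H$ be real symmetric with density proportional to $\exp(-\frac N4\Tr H^2)$, and let
$\bm w_a,\bm w_b\sim\mathcal N(0,N^{-1}\mathbf 1_N)$. For $q=(q_1,q_2)\in\R_+^2$ write
$\sigma=q_1+q_2$ and $p=q_1q_2$, and define
\begin{align*}
C&=\sigma^2-4\sigma^3+4p\sigma+16p\sigma^2+12p^2
   +4\alpha^2\sigma(\sigma^3+2p\sigma-4p\sigma^2+4p^2)+16\alpha^4p^2\sigma^2,\\
D&=C-8\alpha^2\sigma^2B,\qquad\text{where}\quad B=\sigma-2p+4\alpha^2p\sigma,
\end{align*}
and
\begin{equation}\label{f}
f(q;\alpha)=|q_1-q_2|\;e^{-\alpha^2\sigma-\sigma/(4p)}\;
\frac{2\alpha C\cosh2\alpha-D\sinh2\alpha}{512\sqrt\pi\,\alpha^3p^3\sigma^{5/2}} .
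\end{equation}

\medskip\noindent
\textbf{Proposition 2}: \textit{For $\lambda=0$ and all real $s$ and $k$,}
\begin{align}
\lim_{N\to\infty}\overline{\big\langle e^{is\Im K_{ab}}\big\rangle}
&=\int_{\R_+^2}J_0\big(s\alpha(q_1-q_2)\big)\,f(q;\alpha)\,dq,\label{Im}\\
\lim_{N\to\infty}\overline{\big\langle e^{ik\Re K_{ab}}\big\rangle}
&=\int_{\R_+^2}e^{-k^2\sigma/2}\,I_0\Big(k\sqrt{\alpha^2+k^2/4}\,(q_1-q_2)\Big)\,
f(q;\alpha)\,dq,\label{Re}
\end{align}
\textit{where $J_0$ and $I_0$ are the Bessel and modified Bessel functions. For fixed
$\lambda\in(-2,2)$ the limits are given by the same right-hand sides, with $(\alpha,s,k)$
replaced by $(\eta\alpha,\eta s,\eta k)$.}

\medskip\noindent
\textbf{Note 1}. The polynomials $C$ and $D$ are those of eqs.~(11) and (12) in \cite{BF},
rewritten with the help of $q_1^2+q_2^2=\sigma^2-2p$ and $q_1^3+q_2^3=\sigma^3-3p\sigma$.
Formulas (\ref{Im}) and (\ref{Re}) are eqs.~(13) and (14) there.

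\medskip\noindent
\textbf{Note 2}. The proof shows that, at $\lambda=0$, $f$ is the limiting eigenvalue density
of the $2\times2$ matrix $-\Im K/(2\alpha)$ built from the channels $a,b$. The origin of $C$
and $D$ is visible in (\ref{limit}) and (\ref{R}) below.

\medskip\noindent
\textbf{Note 3}. In \cite{BF} the rescaling for $\lambda\ne0$ is supported by universality and
by a saddle-point expansion that is not carried out. We prove it in Appendix A. Proposition 1
is proved in Appendix B. We do not treat correlated channels, or the joint law of $\Re K_{ab}$
and $\Im K_{ab}$ for the GOE.

\section{Derivation of the main result}

This section proves (\ref{Im}) and (\ref{Re}). We set
\[
M=N(H-\lambda),\qquad A=M^2+\alpha^2,\qquad n=N-2,
\]
and take $\lambda=0$ from Section \ref{s:dens} on. The letter $c$ denotes constants independent
of $N$ and $q$.

\subsection{Reduction to a $2\times2$ matrix}\label{s:red}

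Fix $M$, with eigenvalues $\delta_l$, and put $A_l=\delta_l^2+\alpha^2$. In an eigenbasis of $M$
the components $\xi_l,\xi_l'$ of $\sqrt N\bm w_a,\sqrt N\bm w_b$ are independent standard
Gaussians, and $K_{ab}=-\sum_l\xi_l\xi'_l(\delta_l+i\alpha)/A_l$. Since
$\overline{e^{it\xi_l\xi_l'}}=(1+t^2)^{-1/2}$,
\[
\overline{e^{is\Im K_{ab}}}=\prod_l\Big(1+\frac{s^2\alpha^2}{A_l^2}\Big)^{-1/2},\qquad
\overline{e^{ik\Re K_{ab}}}=\prod_l\Big(1+\frac{k^2}{A_l}-\frac{k^2\alpha^2}{A_l^2}\Big)^{-1/2}.
\]
Each product has the form $\prod_l(1+\kappa_+/A_l)^{-1/2}(1+\kappa_-/A_l)^{-1/2}$, with
\[
\kappa_\pm=\pm is\alpha\qquad\text{or}\qquad \kappa_\pm=\frac{k^2}{2}\pm k\sqrt{\alpha^2+k^2/4},
\]
respectively. In both cases $\Re\kappa_\pm>-\alpha^2$.

Introduce the $N\times2$ matrix $X=\sqrt{N/2}\,A^{-1/2}(\bm w_a,\bm w_b)$ and its Gram matrix
$Q=X^TX=-\Im K/(2\alpha)$. Then $Q_{11}=\sum_l\xi_l^2/(2A_l)$ and
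$Q_{22}=\sum_l\xi_l'^2/(2A_l)$, so the product above equals
$\overline{\exp(-\kappa_+Q_{11}-\kappa_-Q_{22})}$. The law of $Q$ is invariant under rotations.
Given its eigenvalues $q_1,q_2$, listed in random order, its diagonal entries are therefore
$\frac12\big(\sigma\pm(q_1-q_2)\cos\varphi\big)$ with $\varphi$ uniform. Hence the two
characteristic functions equal
\begin{equation}\label{kernel}
\int_{\R_+^2}e^{-(\kappa_++\kappa_-)\sigma/2}\,
I_0\big(\tfrac12(\kappa_+-\kappa_-)(q_1-q_2)\big)\,f_N(q)\,dq,
\end{equation}
where $f_N$ is the density of $q$.

The kernels in (\ref{kernel}) are those of (\ref{Im}) and (\ref{Re}). As averages of
$\exp(-\kappa_+Q_{11}-\kappa_-Q_{22})$, they are bounded in modulus by $e^{\theta\sigma}$ for
some $\theta<\alpha^2$. By dominated convergence it suffices to prove that
\begin{equation}\label{goal}
f_N(q)\to f(q;\alpha)\qquad\text{and}\qquad f_N(q)\le c\,e^{-\alpha^2\sigma}\quad\text{for large }N.
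\end{equation}

\subsection{The density at finite $N$}\label{s:dens}

Given $M$, the columns of $X$ are independent centred Gaussian vectors with covariance
$(2A)^{-1}$. Thus $X$ has the density $\pi^{-N}\langle\det A\;e^{-\Tr X^TAX}\rangle$. By
orthogonal invariance this depends only on $q$, and we may evaluate it at the matrix whose
columns are $\sqrt{q_1}$ and $\sqrt{q_2}$ times the first two coordinate vectors. For functions
of $q$ alone, the Wishart Jacobian \cite[Theorems 2.1.14 and 3.2.17]{Mu} reads
$dX=\pi^N\frac{2^{n-1}}{n!}|q_1-q_2|\,p^{(n-1)/2}dq$. Therefore
\[
f_N(q)=\frac{2^{n-1}}{n!}\,|q_1-q_2|\,p^{(n-1)/2}e^{-\alpha^2\sigma}
\big\langle\det A\;e^{-q_1(M^2)_{11}-q_2(M^2)_{22}}\big\rangle .
\]
Put $q_3=\dots=q_N=0$. The exponential inside the brackets turns the GOE weight
$\exp(-\Tr M^2/4N)$ into $\exp(-\sum_{i,j}M_{ij}^2/4V_{ij})$, where
\begin{equation}\label{V}
V_{ij}=\frac1{N^{-1}+2q_i+2q_j}.
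\end{equation}
This describes independent centred entries $M_{ij}$, $i\le j$, with variances
$(1+\delta_{ij})V_{ij}$. Let $\Phi_N$ be the mean of $\det A$ in this new ensemble. The ratio of
the new normalizing constant to the old one is
\[
\prod_{i\le j}(V_{ij}/N)^{1/2}=N^{-3/2}(V_{11}V_{12}V_{22})^{1/2}(\tau_1\tau_2)^{n/2},
\qquad \tau_j=\frac{V_{j3}}N=\frac1{1+2Nq_j}.
\]
Using $2Nq_j\tau_j=1-\tau_j$, we arrive at
\begin{equation}\label{fN}
f_N(q)=|q_1-q_2|\,e^{-\alpha^2\sigma}\Big(\frac{V_{11}V_{12}V_{22}}{p}\Big)^{1/2}
\prod_{j=1,2}(1-\tau_j)^{n/2}\;\frac{\Phi_N}{2\,n!\,N^{n+3/2}} .
\end{equation}

\subsection{The duality}\label{s:dual}

Let $e_0,\dots,e_5$ be the standard basis of $\R^6$. For $y\in\mathbb C^6$ write
\[
[y]=y_1^2+\dots+y_5^2-y_0^2 .
\]
The means $m_j$ in the next statement are needed only in the appendices.

\medskip\noindent
\textbf{Lemma} (cf.\ \cite{BH} and \cite[Proposition 1]{Sh2}): \textit{Let $V$ be a positive
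semidefinite matrix with nonnegative entries. Let $M$ be real symmetric, with independent
Gaussian entries $M_{ij}$, $i\le j$, of means $m_i\delta_{ij}$ and variances
$(1+\delta_{ij})V_{ij}$. Let $\zeta_1,\dots,\zeta_N$ be centred, jointly Gaussian vectors in
$\R^6$ with $\E\,\zeta_i\zeta_j^T=\frac12V_{ij}\mathbf 1_6$. Then}
\[
\E\det(M^2+\alpha^2)=\E\prod_{j=1}^N\big[\zeta_j+\alpha e_1+im_je_0\big].
\]

\noindent\textit{Proof.}
Take anticommuting generators $\bar\psi_j,\psi_j,\bar\phi_j,\phi_j$. Put
$T_{ij}=\bar\psi_i\psi_j+\bar\phi_i\phi_j$ and
\[
\ga_j=\bar\psi_j\psi_j,\quad \gb_j=\bar\phi_j\phi_j,\quad
\gc_j=\bar\psi_j\phi_j,\quad \gc'_j=\psi_j\bar\phi_j,\quad
\gd_j=\bar\psi_j\bar\phi_j,\quad \gd'_j=\phi_j\psi_j .
\]
These elements commute and are nilpotent, so Gaussian averages of their exponentials are
computed as for numbers. Define
\[
L_j(y)=i(y_1-y_0)\ga_j-i(y_1+y_0)\gb_j+(y_2+iy_3)\gc_j+(y_2-iy_3)\gc_j'
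+(y_4+iy_5)\gd_j+(y_4-iy_5)\gd_j' .
\]
We have $\ga_j\gb_j=\gc_j\gc_j'=\gd_j\gd_j'$, and all other products of two of these six
elements vanish. Hence $\frac12L_j(y)^2=[y]\,\ga_j\gb_j$.

Let $\tilde M=M-\E M$. By the fermionic formula for a determinant,
$\det(M+i\alpha)\det(M-i\alpha)$ is the coefficient of $\prod_j\ga_j\gb_j$ in
\[
\exp\Big(\sum_{i,j}\tilde M_{ij}T_{ij}+\sum_jL_j(\alpha e_1+im_je_0)\Big).
\]
Reordering the generators gives $T_{ij}^2=2\gd_i\gd_j'$ and
$T_{ij}T_{ji}=-\ga_i\ga_j-\gb_i\gb_j+\gc_i\gc_j'+\gc_i'\gc_j$. Therefore
\begin{align*}
\E\exp\sum_{i,j}\tilde M_{ij}T_{ij}
&=\exp\tfrac12\sum_{i,j}V_{ij}\big(T_{ij}^2+T_{ij}T_{ji}\big)\\
&=\exp\sum_{i,j}V_{ij}\big(\gc_i\gc_j'+\gd_i\gd_j'-\tfrac12\ga_i\ga_j-\tfrac12\gb_i\gb_j\big)
=\E\exp\sum_jL_j(\zeta_j).
\end{align*}
The mean determinant is thus the coefficient of $\prod_j\ga_j\gb_j$ in
$\E\prod_j\exp L_j(\zeta_j+\alpha e_1+im_je_0)$. Each factor contributes its quadratic term,
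which proves the claim. \hfill$\square$

\medskip
The profile (\ref{V}) is positive semidefinite, because
$V_{ij}=\int_0^\infty e^{-t/N}e^{-2q_it}e^{-2q_jt}dt$. Moreover $V_{ij}=N$ for all $i,j\ge3$.
Hence $\zeta_3,\dots,\zeta_N$ are \emph{one and the same vector} $\zeta$, with density
$(\pi N)^{-3}e^{-|\zeta|^2/N}$. For $j=1,2$ we can write $\zeta_j=\tau_j\zeta+g_j$, where the
pair $(g_1,g_2)$ is independent of $\zeta$ and $\E\,g_ig_j^T=\gamma_{ij}\mathbf 1_6$.
Substitute $\zeta+\alpha e_1=Ny$. Then $\zeta_j+\alpha e_1=u_j+g_j$, and as $N\to\infty$
\begin{equation}\label{ug}
u_j=N\tau_jy+(1-\tau_j)\alpha e_1\to\frac{y}{2q_j}+\alpha e_1,\qquad
\gamma_{ij}=\frac{V_{ij}-N\tau_i\tau_j}2\to\frac1{4(q_i+q_j)} .
\end{equation}
The matrix of the form $[\,\cdot\,]$ has trace $4$ and square $\mathbf 1_6$. Wick's formula
therefore gives the average of $[u_1+g_1][u_2+g_2]$ over $g_1,g_2$ as
\begin{equation}\label{F}
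F_N(y)=\big([u_1]+4\gamma_{11}\big)\big([u_2]+4\gamma_{22}\big)
+4\gamma_{12}\,u_1^Tu_2+12\gamma_{12}^2 ,
\end{equation}
and the Lemma becomes
\begin{equation}\label{Phi}
\Phi_N=\pi^{-3}N^{2n+3}e^{-\alpha^2/N}\int_{\R^6}[y]^n\,e^{-N|y|^2+2\alpha y_1}F_N(y)\,dy .
\end{equation}

\subsection{The limit $N\to\infty$}\label{s:lim}

Let $G$ be a fixed polynomial times $e^{2\alpha y_1}$, and let $S^4$ be the unit sphere in the
hyperplane $y_0=0$, with surface measure $d\omega$. We claim that
\begin{equation}\label{lap}
Ne^N\int_{\R^6}[y]^ne^{-N|y|^2}G(y)\,dy\;\to\;\frac\pi2\int_{S^4}G(\omega)\,d\omega .
\end{equation}
Write $y=y_0e_0+r\omega$, so that $dy=r^4\,dr\,dy_0\,d\omega$. The integrand is $h^n$ times the
integrable function $e^{-2|y|^2}G$, where $h=(r^2-y_0^2)e^{-r^2-y_0^2}$. We have
$|h|\le e^{-1}$, with equality only at $(r,y_0)=(1,0)$ and $(0,\pm1)$. Near the first point,
$\log h=-1-2(r-1)^2-2y_0^2+\dots$, and Laplace's method gives the right-hand side of
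(\ref{lap}). The other two maxima of $|h|$ are also nondegenerate, and the factor $r^4$ makes
their contribution smaller by $O(N^{-2})$. This proves (\ref{lap}).

The polynomial $F_N$ has degree four, and by (\ref{ug}) its coefficients converge. Let $F$ be
the limit. On $S^4$ it depends only on $t=y_1$, and $d\omega$ projects to $2\pi^2(1-t^2)dt$.
Applying (\ref{lap}) to each monomial of $F_N$, we obtain
\[
\frac{\Phi_N}{N^{2n+2}e^{-N}}\to\int_{-1}^1(1-t^2)\,e^{2\alpha t}F\,dt .
\]
In (\ref{fN}) we also have $V_{11}V_{12}V_{22}\to1/(32p\sigma)$ and
$(1-\tau_j)^{n/2}\to e^{-1/(4q_j)}$, while $n!\sim\sqrt{2\pi}\,N^{n+1/2}e^{-N}$ by Stirling's
formula. Hence
\begin{equation}\label{limit}
f_N(q)\to\frac{|q_1-q_2|\,e^{-\alpha^2\sigma-\sigma/(4p)}}{16\sqrt\pi\,p\sqrt\sigma}
\int_{-1}^1(1-t^2)\,e^{2\alpha t}F\,dt .
\end{equation}

The same formulas give the bound in (\ref{goal}). Since $N\tau_j\le1/(2q_j)$,
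$0\le\gamma_{jj}\le1/(8q_j)$ and $\gamma_{12}^2\le\gamma_{11}\gamma_{22}$, the coefficients of
$F_N$ are at most $c\prod_j(1+1/q_j)^2$ in modulus. By (\ref{lap}), so is
$\Phi_N/(N^{2n+2}e^{-N})$. For $N\ge8$, Bernoulli's inequality gives
\begin{equation}\label{bern}
(1-\tau_j)^{n/2}=\Big(1+\frac1{2Nq_j}\Big)^{-n/2}\le\Big(1+\frac n{12Nq_j}\Big)^{-3}
\le c\,\Big(1+\frac1{q_j}\Big)^{-3}.
\end{equation}
Finally $V_{11}V_{12}V_{22}\le1/(32p\sigma)$ and $|q_1-q_2|\le\sigma$. Thus
\[
f_N(q)\le\frac{c\,\sqrt\sigma\,e^{-\alpha^2\sigma}}{(1+q_1)(1+q_2)}\le c\,e^{-\alpha^2\sigma}.
\]

It remains to evaluate the integral in (\ref{limit}). By (\ref{ug}) and (\ref{F}), on $S^4$,
\begin{align}
16p^2\sigma^2F&=\sigma^2\prod_{j=1,2}\big(1+2q_j+4\alpha q_jt+4\alpha^2q_j^2\big)
+4p\sigma\big(1+2\alpha\sigma t+4\alpha^2p\big)+12p^2\nonumber\\
&=C+2\sigma^2B\,(3+2\alpha t)+16\alpha p\sigma^2\big(2t-\alpha(1-t^2)\big).\label{R}
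\end{align}
The second line follows by comparing coefficients, since the product over $j$ equals
\[
1+2\sigma+4p+4\alpha^2(\sigma^2-2p+2p\sigma)+16\alpha^4p^2
+4\alpha(\sigma+4p+4\alpha^2p\sigma)\,t+16\alpha^2p\,t^2 .
\]
Against the weight $(1-t^2)e^{2\alpha t}$ on $[-1,1]$, the three functions $1$, $3+2\alpha t$
and $2t-\alpha(1-t^2)$ have the integrals
\[
\frac{2\alpha\cosh2\alpha-\sinh2\alpha}{2\alpha^3},\qquad\frac{2\sinh2\alpha}{\alpha},\qquad0 .
\]
For the last two, integrate the derivatives of $t(1-t^2)e^{2\alpha t}$ and
$(1-t^2)^2e^{2\alpha t}$. As $D=C-8\alpha^2\sigma^2B$, we conclude that
\[
\int_{-1}^1(1-t^2)\,e^{2\alpha t}F\,dt
=\frac{2\alpha C\cosh2\alpha-D\sinh2\alpha}{32\,\alpha^3p^2\sigma^2}.
\]
So the limit (\ref{limit}) is $f(q;\alpha)$. This proves (\ref{goal}), and with it (\ref{Im})
and (\ref{Re}). \hfill$\square$

\section{Appendices}

\subsection{Appendix A: other energies in the bulk}

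We prove the last sentence of Proposition 2. Fix $\lambda\in(-2,2)$ and put $\mu=\lambda/2$, so
that $\mu^2+\eta^2=1$. Section \ref{s:red} holds as written. Three changes are needed after it.

(i) The diagonal entries of $M$ now have mean $-N\lambda$. Completing the square shows that the
weighted ensemble has the same profile (\ref{V}) and the means $m_j=-2\mu V_{jj}$, and that
(\ref{fN}) acquires the factor $\prod_{j=1,2}e^{\mu^2(V_{jj}-N)}$. We have
$(1-\tau_j)^{n/2}e^{\mu^2V_{jj}}\to e^{-\eta^2/(4q_j)}$. With $z=1/(2Nq_j)$, we also have
$V_{jj}=Nz/(2+z)\le\frac N2\log(1+z)$. So for large $N$, as in (\ref{bern}),
\begin{equation}\label{bern2}
(1-\tau_j)^{n/2}e^{\mu^2V_{jj}}\le(1+z)^{1-N\eta^2/2}\le c\,(1+1/q_j)^{-3}.
\end{equation}

(ii) After applying the Lemma, substitute $\zeta+\alpha e_1=N(y+i\mu e_0)$ with $y\in\R^6$. This
shifts the contour in one coordinate, which is allowed because the integrand is a polynomial
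times a Gaussian. In (\ref{Phi}), $[y]^n$ is replaced by $[y-i\mu e_0]^ne^{N\mu^2-2iN\mu y_0}$.
The vector $u_j$ gains the term $i\mu(N\tau_j-2V_{jj})e_0$, which is bounded by $c/q_j$ and
tends to zero. Hence $F$ and the bounds on the coefficients of $F_N$ are unchanged.

(iii) In place of (\ref{lap}) we use
\begin{equation}\label{lap2}
Ne^{N\eta^2}\int_{\R^{\nu+1}}[y-i\mu e_0]^n\,e^{-N|y|^2-2iN\mu y_0}\,G(y)\,dy
\;\to\;\frac\pi2\,\eta^{\nu-2}\int_{S^{\nu-1}}G(\eta\omega)\,d\omega .
\end{equation}
Here $N-n$ is a fixed positive integer, $[y]=y_1^2+\dots+y_\nu^2-y_0^2$, and $\nu=5$ (or
$\nu=3$ in Appendix B). To prove it, argue as before with
$h=\big(r^2-(y_0-i\mu)^2\big)e^{-r^2-y_0^2-2i\mu y_0}$. Since
\[
|h|^2=\prod_\pm\big((r\pm y_0)^2+\mu^2\big)\,e^{-(r\pm y_0)^2},
\]
the maximum $e^{-\eta^2}$ of $|h|$ is attained only at $(\eta,0)$ and $(0,\pm\eta)$, and these
maxima are nondegenerate. The last two are suppressed by the Jacobian $r^{\nu-1}$. Near the
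first, with $v=r-\eta$,
\[
\log h=-\eta^2-2\eta^2(v^2+y_0^2)-4i\eta\mu\,vy_0+\dots .
\]
The corresponding Gaussian integral equals $\pi/(2\eta N)$, and (\ref{lap2}) follows.

The exponential factors from (i)--(iii) combine to $e^{-2N\mu^2}e^{N\mu^2}e^{-N\eta^2}=e^{-N}$,
as before. So the bound in (\ref{goal}) persists, and
\[
f_N(q)\to\eta^3\,\frac{|q_1-q_2|\,e^{-\alpha^2\sigma-\eta^2\sigma/(4p)}}{16\sqrt\pi\,p\sqrt\sigma}
\int_{-1}^1(1-t^2)\,e^{2\alpha\eta t}F(\eta\omega)\,dt,\qquad t=\omega_1 .
\]
By (\ref{ug}) and (\ref{F}), the substitution $(q,\alpha)\mapsto(q/\eta^2,\eta\alpha)$ turns
$F(\omega)$ into $\eta^4F(\eta\omega)$. Comparison with (\ref{limit}) shows that the last limit
is $\eta^{-4}f(q/\eta^2;\eta\alpha)$. Changing variables $q\mapsto\eta^2q$ in (\ref{kernel})
gives the stated rescaling. \hfill$\square$

\subsection{Appendix B: proof of Proposition 1}

For the GUE one vector $X=\sqrt NA^{-1/2}\bm w_a$ suffices. Given $M$ and $\bm w_a$, the entry
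$K_{ab}$ is a circular complex Gaussian of variance $q=|X|^2$. Its density is therefore
\begin{equation}\label{mix}
\int_0^\infty\frac{e^{-|K_{ab}|^2/q}}{\pi q}\,f_N(q)\,dq,\qquad
f_N(q)=\frac{q^ne^{-\alpha^2q}}{n!}\big\langle\det A\;e^{-q(M^2)_{11}}\big\rangle ,
\end{equation}
where now $n=N-1$. The formula for $f_N$ comes from the unitarily invariant density
$\pi^{-N}\langle\det A\,e^{-X^\dagger AX}\rangle$ of $X$ in polar coordinates.

Put $q_1=q$, $q_j=0$ for $j\ge2$, and $\tau=1/(1+Nq)$. The weighted ensemble is Hermitian, with
entry variances $V_{ij}=(N^{-1}+q_i+q_j)^{-1}$ and diagonal means $-2\mu V_{jj}$. The ratio of
normalizing constants is $(V_{11}/N)^{1/2}\tau^ne^{2\mu^2(V_{11}-N)}$. For Hermitian matrices
the term $T_{ij}^2$ is absent from the proof of the Lemma, so the Lemma holds in $\R^4$, with
the coordinates $y_4,y_5$ deleted. Now $\zeta_2=\dots=\zeta_N$, and the substitution of
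Appendix A gives
\[
\Phi_N=\pi^{-2}N^{2n+2}e^{N\mu^2-\alpha^2/N}\int_{\R^4}[y-i\mu e_0]^n\,
e^{-N|y|^2-2iN\mu y_0+2\alpha y_1}\big([u]+2\gamma\big)\,dy ,
\]
where
\[
u=N\tau y+(1-\tau)\alpha e_1+i\mu(N\tau-2V_{11})e_0\to\frac yq+\alpha e_1,\qquad
\gamma=\frac{V_{11}-N\tau^2}{2}\to\frac1{4q}.
\]
Apply (\ref{lap2}) with $\nu=3$ and Stirling's formula. With $x=2\alpha\eta$,
\begin{align*}
f_N(q)&\to\frac{\eta\,e^{-\alpha^2q-\eta^2/q}}{2\sqrt{\pi q}}
\int_{-1}^1e^{xt}\Big(\frac{\eta^2}{q^2}+\frac{xt}q+\alpha^2+\frac1{2q}\Big)dt\\
&=\frac{e^{-\alpha^2q-\eta^2/q}}{2\alpha\sqrt{\pi q}}
\Big\{\Big(\alpha^2+\frac{\eta^2}{q^2}-\frac1{2q}\Big)\sinh x+\frac xq\cosh x\Big\}
=\frac\alpha2\,\hat{\mathcal D}_x\frac{e^{-\alpha^2q-x^2/(4\alpha^2q)}}{\sqrt{\pi q}} .
\end{align*}
This is the known law of the local density of states for the GUE \cite{EP}, up to scale. As in
(\ref{bern2}), $(1-\tau)^ne^{2\mu^2V_{11}}\le c\,(1+1/q)^{-3}$ for large $N$. Hence
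$f_N(q)\le c\sqrt q\,e^{-\alpha^2q}$, and we may pass to the limit in (\ref{mix}). The integral
\[
\int_0^\infty q^{-3/2}e^{-\alpha^2q-z/q}\,dq=\sqrt{\pi/z}\;e^{-2\alpha\sqrt z},
\qquad z=|K_{ab}|^2+\frac{x^2}{4\alpha^2},
\]
then yields (\ref{gue}). \hfill$\square$

\end{document}
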